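# Optimal Strategic Linear Classification Despite Infinite Strategic VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sundaram, Vullikanti, Xu and Yao (2021) showed that linear classifiers can have infinite strategic VC-dimension when each data point has its own manipulation cost. We show that two natural kinds of preferences restore learnability, and we determine the optimal rate for both.

(1) If preferences are *adversarial*, strategic empirical risk minimization with minimum-norm tie-breaking has excess loss $O(\sqrt{L^*(d+\ln(1/\delta))/n}+(d+\ln(1/\delta))/n)$, where $L^*$ is the optimal loss. The costs are essentially arbitrary, and the rate is optimal among all learners. To our knowledge, no proper learner was known to attain it even for halfspaces without manipulation.

(2) If labels are unrestricted, linear classifiers are learnable under all instance-wise norms if and only if the intensities of the preferences are *diffuse*. If the intensities are spread over a relative range $\sigma$, the sample complexity is $\Theta((d\ln(2/\sigma)+\ln(1/\delta))/\epsilon^2)$. Neither result assumes a margin or a bound on the features or the norms.

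## 1 Introduction

People who face a classifier differ in how much they care about its decision. They also differ in what they can change. One loan applicant can easily move savings between accounts, while another can more easily adjust reported income. A theory of learning under gaming should allow for both differences.

Sundaram et al. (2021) gave such a model. A data point is a triple $(x,y,r)$, where $r\in\mathbb R$ is its preference for the label $+1$, and it may present a feature $z$ at cost $c(z;x)$. They bounded the sample complexity of *strategic empirical risk minimization* (SERM) in terms of the *strategic VC-dimension* (SVC). If all points measure cost in the same norm, linear classifiers in $\mathbb R^d$ have SVC $d+1$. If the norm is *instance-wise*, meaning that it depends on $x$, the SVC can be infinite already for $d=2$.

This leaves the more realistic cost model without a statistical guarantee. It also leaves a puzzle, which they record as one of three cases summarizing their results. For instance-wise costs and adversarial preferences, SERM on separable data is efficiently solvable, yet the SVC says nothing about whether its solution generalizes.

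An infinite SVC rules out learning when the distribution of $(x,y,r)$ is unrestricted. The hard distributions, however, contain points that want their *true* label, with an intensity fixed to *unlimited precision*. We show that removing either property makes learning possible.

### 1.1 Overview of Our Results

**Adversarial Preferences.** Here no data point prefers its true label. The costs may be instance-wise, asymmetric or non-convex.

- We analyze the following rule: discard as few training points as possible to make the rest strategically separable, and return the minimum-norm separator. It attains the optimal excess loss as a function of $n$, $d$, $\delta$ and $L^*$, with no logarithmic factor (Theorem 1). Adversarial manipulation therefore costs linear classifiers only a constant factor in the worst-case rate, even when the SVC is infinite.

- The guarantee covers both situations in which Sundaram et al. solve separable SERM efficiently under norm costs. In both situations where they prove NP-hardness, no learner has such a guarantee, even one that outputs nonlinear classifiers (Proposition 1). Their computational boundary is thus also a statistical one.

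**Diffuse Preferences.** Here the label may depend on $(x,r)$ in any way, but the intensity $|r|$ is not concentrated in arbitrarily narrow ranges.

- A scale-sensitive dimension $\mathrm{SVC}_\gamma$ characterizes learnability for every VC class and every cost (Theorem 3).

- For linear classifiers, the largest $\mathrm{SVC}_\gamma$ over all instance-wise norms is $\Theta(d\ln(2/\gamma))$ (Theorem 4). This identifies exactly which preference distributions permit learning, and gives the optimal sample complexity (Theorem 5). Heterogeneity of preferences can thus *remove* the obstacle created by heterogeneity of costs.

- This second phenomenon fails for asymmetric norms (Proposition 2). It extends to nonlinear classes such as neural networks (Proposition 3).

### 1.2 Related Work and Comparison

Our model is that of Sundaram et al. (2021), which extends Hardt et al. (2016). Later positive results restrict the costs. Cohen et al. (2024) study manipulation graphs of bounded degree, Shao et al. (2023) balls of one metric with personal radii, and Trachtenberg and Rosenfeld (2025) nonlinear classes under $\ell_p$ costs. Filmus et al. (2026) prove learnability when both the class and the cost are definable over $\mathbb R_{\exp}$. Our results need no bound on the descriptive complexity of the cost.

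Every VC class is learnable against an adversary, although in general only improperly (Montasser et al., 2019). Hanneke and Shaeiri (2026) obtain the optimal sample complexities for that problem. The content of Theorem 1 is that a *linear* classifier, indeed a SERM solution, is optimal at every noise level.

The case $L^*=0$ follows from the scenario approach to convex programming (Campi and Garatti, 2008), or from stable compression, which gave the optimal bound for hard-margin SVM (Bousquet et al., 2020). For $L^*>0$, the known analyses lose a logarithm:

- Sampling-and-discarding bounds (Campi and Garatti, 2011) lose a factor $\sqrt{\ln(2+nL^*/d)}$.
- Without manipulation, the VC bound for empirical risk minimization loses a factor $\sqrt{\ln(1/L^*)}$. Hanneke, Larsen and Zhivotovskiy (2024) showed that for some VC classes *every* proper learner loses this factor.
- A logarithm is also necessary for general agnostic compression schemes (Hanneke and Kontorovich, 2019).

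Theorem 1 shows that halfspaces avoid these losses.

Several of our tools are classical. Lemma 1 is a form of the bounds of Clarkson (1993) and Matoušek (1995), and Lemma 2 uses the standard leave-one-out argument for such problems (Gärtner and Welzl, 2001). The dimension $\mathrm{SVC}_\gamma$ adapts fat-shattering (Kearns and Schapire, 1994). Multiplicative slack in the manipulation radius also appears in tolerant robust learning (Ashtiani et al., 2023), where it weakens the benchmark. Our benchmark is the exact optimum. The rank argument for Theorem 4 is in the spirit of Rónyai et al. (2001) and Alon (2009). Approximating each norm by a polynomial (Barvinok, 2003) is another route to a bound, but it introduces a term $d\ln d$.

## 2 Model

**Basic Setup.** A data point is $(x,y,r)\in\mathbb R^d\times\{\pm1\}\times\mathbb R$. The known cost satisfies $c(z;x)\ge0$ and $c(x;x)=0$. An *instance-wise norm cost* has the form $c(z;x)=l_x(z-x)$ for norms $l_x$. It is *instance-invariant* if all the $l_x$ coincide.

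**Manipulation.** The *reach set* of a point is $U(x,r)=\{z:c(z;x)\le|r|\}$ for $r\ne0$, and $U(x,0)=\{x\}$. Its *outcome* under a classifier $h$ is

$$o_h(x,r)=\begin{cases}\operatorname{sgn}(r)&\text{if } r\neq0\text{ and } h\text{ takes the value }\operatorname{sgn}(r)\text{ on }U(x,r),\\ h(x)&\text{otherwise.}\end{cases}$$

This is the result of a best response in which an indifferent point moves. It is nondecreasing in $r$.

Let $\mathcal H_d$ be the class of linear classifiers $(w,b)$, which label $z$ positive iff $w\cdot z+b\ge0$. For norm costs, with $l_x^*$ the dual norm, we recover the formula of Sundaram et al.:

$$o_{(w,b)}(x,r)=+1\iff w\cdot x+b+r\,l_x^*(w)\ge0.\tag{1}$$

### 2.1 The Learning Problem

The learner receives $n$ unmanipulated i.i.d. triples from a distribution $\mathcal D$. The loss of $h$ is $L(h)=\Pr[o_h(x,r)\ne y]$, and $L^*=\inf_{h\in\mathcal H}L(h)$. SERM minimizes the empirical loss over $\mathcal H$.

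A learner has *sample complexity* $n(\epsilon,\delta)$ on a family of distributions if that many samples give $L\le L^*+\epsilon$ with probability at least $1-\delta$, for every member of the family. The problem is *learnable* if some learner has finite sample complexity for all $\epsilon,\delta>0$. Our lower bounds allow the learner to output any classifier.

We make the usual measurability assumptions. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.2 Two Kinds of Preferences

**Adversarial preferences.** Following Sundaram et al., $\mathcal D$ is *adversarial* if $yr\le0$ almost surely. It is *essentially adversarial*, with *pivot* $r_0$, if $y(r-r_0)\le0$ almost surely. Ordinary classification, where $r\equiv0$, is adversarial.

**Diffuse preferences.** For $\rho\ne0$ and $\gamma>0$, define the *window* $W(\rho,\gamma)=\{\rho e^s:0\le s\le\gamma\}$. For a family $\Pi$ of probability laws on $\mathbb R$, let

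$$\omega(\gamma)=\sup_{\pi\in\Pi,\ \rho\ne0}\pi(W(\rho,\gamma)).$$

We call $\Pi$ *diffuse* if $\omega(\gamma)\to0$ as $\gamma\to0$. A single law is diffuse iff it has no atom outside $0$.

*Learning under $\Pi$* means learning over all $\mathcal D$ whose conditional law of $r$ given $x$ always lies in $\Pi$. The law of $x$ and the law of $y$ given $(x,r)$ are unrestricted.

For $\sigma\in(0,1]$, let $\Pi_\sigma$ consist of the laws that give every window $W(\rho,\gamma)$ mass at most $\gamma/\sigma$. For example, multiplying any preference by an independent factor $e^s$, with $s$ uniform on $[0,\sigma]$, gives a law in $\Pi_\sigma$.

## 3 Optimal Learning under Adversarial Preferences

Call a cost *regular* if every linear function that is bounded above on a reach set attains its supremum there. This includes all instance-wise seminorm costs and all costs with compact reach sets.

Associate with each data point a closed convex subset of $\mathbb R^{d+1}$:

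$$K(x,y,r)=\begin{cases}\{(w,b): w\cdot z+b\ge0\ \text{ for all } z\in U(x,r)\},&y=+1,\\ \{(w,b): w\cdot z+b\le-1\ \text{ for all } z\in U(x,r)\},&y=-1.\end{cases}\tag{2}$$

**Definition 1 (Minimum-Norm SERM).** Choose any largest set of training points whose sets (2) have a common element. Return their common element of least Euclidean norm.

For regular costs and adversarial preferences, this rule solves SERM. On separable data it is a single convex program.

Some tie-breaking is necessary. Suppose that $r\equiv1$, all labels are negative, and $x$ is uniform on a large shattered set. Then some classifier has empirical loss zero and errs on every unseen point.

**Theorem 1.** *Let the cost be regular and let $\mathcal D$ be adversarial. With probability at least $1-\delta$, minimum-norm SERM returns $\hat h\in\mathcal H_d$ with*

$$L(\hat h)\le L^*+C\left(\sqrt{\frac{L^*\,(d+\ln(1/\delta))}{n}}+\frac{d+\ln(1/\delta)}{n}\right).\tag{3}$$

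*The same bound is attained by a SERM solution when the cost is an instance-invariant norm and $\mathcal D$ is essentially adversarial with a known pivot.*

For $L^*$ bounded away from $1/2$, the classical lower bounds for VC classes match (3), already when $r\equiv0$. They apply to all learners (Devroye et al., 1996, Chapter 14; see also Hanneke et al., 2024).

### 3.1 Learning from Random Convex Constraints

Theorem 1 follows from a statement about convex sets. Let $K,K_1,\dots,K_n$ be i.i.d. random closed convex subsets of $\mathbb R^N$. For $p\in\mathbb R^N$, put

$$V(p)=\Pr[p\notin K],\qquad V_n(p)=\tfrac1n\,|\{i:p\notin K_i\}|,\qquad V^*=\inf_pV(p).$$

For $I\subseteq[n]$ with $\bigcap_{i\in I}K_i\ne\emptyset$, let $\phi(I)$ be the unique point of least norm in this intersection, with $\phi(\emptyset)=0$. We call the points $\phi(I)$ *basic*.

**Theorem 2.** *Let $\kappa=N+\ln(4/\delta)$. With probability at least $1-\delta$, every basic point $p$ satisfies*

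$$V(p)-V^*\le2\,(V_n(p)-V^*)+C\left(\sqrt{V^*\kappa/n}+\kappa/n\right).$$

*Proof Sketch.* The sets of constraints violated by different points can have arbitrarily large metric entropy. The key observation is that this cannot happen among *nearly optimal* points.

Take an auxiliary sample, and replace $p$ by the least-norm point that satisfies every sampled constraint that $p$ satisfies. The replacement violates few new constraints. It cannot repair many old ones, because it would then beat the optimum. So it is close to $p$. Moreover, the number of possible replacements depends on the number of violated constraints, and not on the sample size.

This permits chaining down to the scale of the excess loss. Below that scale we use a union bound over basic points. The full proof is in Appendix A. ∎

### 3.2 The Two Situations of Theorem 1 Cannot Be Merged

One might hope to combine instance-wise costs with essentially adversarial preferences, or to allow arbitrary preferences under one fixed norm. Both extensions fail.

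**Proposition 1.** *Let $d=2$.*

1. *For some instance-wise norm cost, $\mathcal H_2$ is not learnable with the essentially adversarial preference $r\equiv1$.*
2. *For the Euclidean cost, arbitrary positive preferences and $L^*=0$, every learner needs $\Omega(\epsilon^{-1}\ln(1/\epsilon))$ samples to reach loss at most $\epsilon$ with probability greater than $1/2$.*

The first part is a direct consequence of the infinite SVC found by Sundaram et al. The second adapts the coupon-collector bound for proper learners (Bousquet et al., 2020). Here manipulation makes that bound apply to every learner.

## 4 Learning under Diffuse Preferences

We now place no restriction on how labels and preferences are related.

### 4.1 A Scale-Sensitive Strategic VC-Dimension

**Definition 2.** Pairs $(x_1,\rho_1),\dots,(x_m,\rho_m)$ with $\rho_i\ne0$ are *$\gamma$-shattered* if, for every $s\in\{\pm1\}^m$, some $h\in\mathcal H$ satisfies

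$$o_h(x_i,r)=s_i\qquad\text{for all } i\text{ and all } r\in W(\rho_i,\gamma).$$

Let $\mathrm{SVC}_\gamma(\mathcal H,c)$ be the supremum of such $m$.

This dimension is nonincreasing in $\gamma$. Since outcomes are monotone in $r$, the $x_i$ in a shattered family are distinct.

**Theorem 3.** *Let $\mathcal H$ have finite VC-dimension, and let $c$ be any cost.*

1. *If $\mathrm{SVC}_\gamma<\infty$ for all $\gamma>0$, then SERM learns under every diffuse family.*
2. *Suppose that $A\ge\max\{1,\mathrm{VC}(\mathcal H)\}$ and $\mathrm{SVC}_{s\sigma}\le A\ln(e/s)$ for all $s\in(0,1]$. Then SERM has sample complexity $O((A+\ln(1/\delta))/\epsilon^2)$ under $\Pi_\sigma$.*
3. *If $\mathrm{SVC}_\sigma\ge1$ and $\epsilon,\delta$ are below an absolute constant, then every learner needs $\Omega((\mathrm{SVC}_\sigma+\ln(1/\delta))/\epsilon^2)$ samples under $\Pi_\sigma$.*

*In particular, the condition in part 1 is also necessary for learnability under every diffuse family.*

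SERM here uses the original 0-1 loss, may break ties arbitrarily, and does not need to know $\sigma$.

### 4.2 Linear Classifiers with Instance-Wise Norms

**Theorem 4.** *Let $d\ge2$ and $\gamma\in(0,1]$. Every instance-wise norm cost satisfies*

$$\mathrm{SVC}_\gamma(\mathcal H_d,c)\le Cd\ln(2/\gamma),$$

*and some such cost attains this bound up to a constant factor.*

*Proof Sketch.* Discretizing $(w,b)$ does not work, because the norms can be arbitrarily eccentric in different directions. We count dimensions instead.

By (1), each outcome compares two seminorms of $(w,b)$. For each shattering classifier and each point, take a linear functional supporting the larger of the two seminorms. Multiply these functionals, and raise the product to a power of order $1/\gamma$. After normalization, this polynomial equals $1$ at its own classifier. It is exponentially small at classifiers with very different outcomes. Hence exponentially many of these polynomials are linearly independent, although they have only $d+1$ variables. See Appendix C.2. ∎

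**Theorem 5.** *Let $d\ge2$.*

1. *$\mathcal H_d$ is learnable under $\Pi$ for every instance-wise norm cost if and only if $\Pi$ is diffuse.*
2. *For $\epsilon,\delta$ below an absolute constant, the optimal sample complexity under $\Pi_\sigma$, in the worst case over instance-wise norm costs, is*

$$\Theta\!\left(\frac{d\ln(2/\sigma)+\ln(1/\delta)}{\epsilon^2}\right).$$

*Both positive statements are achieved by SERM.*

### 4.3 Asymmetric Costs and Nonlinear Classifiers

Sundaram et al. ask about extensions to asymmetric costs. An *asymmetric norm* is the gauge of a compact convex set with $0$ in its interior. Theorem 1 covers such costs, whereas Theorem 5 fails for them.

**Proposition 2.** *For every law $\pi$ other than the point mass at $0$, there is an instance-wise asymmetric norm cost for which $\mathcal H_2$ is not learnable under $\{\pi\}$.*

Linearity, by contrast, is not needed for learnability. Let $\mathcal E$ be the set of ellipsoids in $\mathbb R^d$, including degenerate ones.

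**Proposition 3.** *Suppose that, for each $s\in\{\pm1\}$, the sets $\{E\in\mathcal E:h\text{ takes the value }s\text{ on }E\}$, for $h\in\mathcal H$, form a family of VC-dimension at most $B$, where $B\ge1$. Then, for every instance-wise norm cost and every $\gamma\in(0,1]$,*

$$\mathrm{SVC}_\gamma(\mathcal H,c)\le CBd\ln(2d/\gamma).$$

*Consequently, SERM learns $\mathcal H$ under every diffuse family.*

Definable families in an o-minimal structure have finite VC-dimension (Laskowski, 1992). So $B$ is finite for every class definable over $\mathbb R_{\exp}$, including ReLU and sigmoid networks of a fixed architecture.

## 5 Summary

Linear classifiers can be learned under instance-wise costs in two broad regimes where the SVC is infinite. With adversarial preferences, minimum-norm SERM matches the best rate possible without manipulation. With diffuse preferences, any SERM solution is optimal in the worst case, at a price logarithmic in the concentration of the preferences.

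These results are statistical. Like ordinary agnostic empirical risk minimization for halfspaces, SERM is NP-hard in general. It remains open to determine the dependence on $L^*$ in the diffuse regime, and the optimal rate for populations that mix the two regimes.

## Appendix A. Proof of Theorem 2

Write $v_p(K)=\mathbf 1[p\notin K]$. Let $P$ and $P_n$ denote expectation and sample average, so that $V(p)=Pv_p$. Define the pseudometric $\operatorname{dis}(p,q)=P|v_p-v_q|$. Let $\mathcal B_k$ be the set of basic points that violate at most $k$ of the sampled constraints.

We use the skew set-pair inequality of Frankl (1982). Suppose that, for $j=1,\dots,M$, we have $|A_j|\le k$, $|B_j|\le N$ and $A_j\cap B_j=\emptyset$, and that $A_i\cap B_j\ne\emptyset$ whenever $i<j$. Then $M\le\binom{k+N}{N}$.

**Lemma 1.** *For every sample:*

*(a) If $\phi(I)$ is defined, then $I$ contains a set $B$ with $|B|\le N$ such that $\phi(I')=\phi(I)$ whenever $B\subseteq I'\subseteq I$. We call $B$ a basis.*

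*(b) $|\mathcal B_k|\le\binom{k+N}{N}$.*

*Proof.* (a) If $\phi(I)=0$, take $B=\emptyset$. Otherwise, the sets $K_i$ for $i\in I$ and the open ball of radius $\|\phi(I)\|$ about $0$ have no common point. By Helly's theorem, some subfamily of at most $N+1$ of these sets has no common point. The ball must belong to it. Let $B$ index its other members. For $B\subseteq I'\subseteq I$, the intersection over $I'$ contains $\phi(I)$ and no point of smaller norm.

(b) List $\mathcal B_k$ as $p_1,\dots,p_M$ in nondecreasing order of norm. Let $A_j$ index the constraints violated by $p_j$, and let $B_j$ be a basis for $p_j$. These two sets are disjoint. If $i<j$ and $A_i\cap B_j=\emptyset$, then $p_i$ satisfies all constraints of $B_j$ and $\|p_i\|\le\|\phi(B_j)\|$. Uniqueness of the least-norm point gives $p_i=p_j$, a contradiction. Now apply the set-pair inequality. ∎

**Lemma 2 (Entropy of nearly optimal points).** *Let $\epsilon>0$, $\tau=V^*+\epsilon$ and $u\ge4\epsilon$. A set of points with $V\le\tau$ and pairwise distances $\operatorname{dis}>u$ has size at most $2\,(e(1+132\tau/u))^N$.*

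*Proof.* We may assume that $u<1$ and that the set is finite. Draw an auxiliary sample of size $m=\lceil32N/u\rceil\le33N/u$. For a point $p$ of the set, define

$$\bar p=\phi(\{i\le m:p\in K_i\}),\qquad a(p)=\Pr_K[p\in K,\ \bar p\notin K].$$

We first show that $\mathbb E\,a(p)\le N/(m+1)$. Draw $m+1$ constraints, and let $I$ index those containing $p$. If $i\in I$ lies outside a fixed basis of $I$, then $\phi(I\setminus\{i\})=\phi(I)\in K_i$. So at most $N$ indices $i\in I$ have $\phi(I\setminus\{i\})\notin K_i$. The claim follows by exchangeability.

Call $p$ *good* if $a(p)\le4N/m$ and $p$ violates at most $4\tau m$ auxiliary constraints. By Markov's inequality, each condition fails with probability at most $1/4$. Fix an auxiliary sample for which at least half of the points are good.

For a good $p$, the inequality $V(\bar p)\ge V^*$ gives

$$\operatorname{dis}(p,\bar p)=V(p)-V(\bar p)+2a(p)\le\epsilon+8N/m\le u/2.$$

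Hence distinct good points have distinct images $\bar p$. Each $\bar p$ violates only auxiliary constraints that $p$ violates, so it lies in $\mathcal B_{\lfloor4\tau m\rfloor}$ for the auxiliary sample. By Lemma 1, the number of good points is at most

$$\binom{\lfloor4\tau m\rfloor+N}{N}\le\big(e(1+4\tau m/N)\big)^N\le\big(e(1+132\tau/u)\big)^N.\qquad∎$$

The set $\mathcal B_k$ depends on the sample. The next lemma shows that a union bound over it is nevertheless valid, up to a factor $3^N$.

**Lemma 3.** *For each $p\in\mathbb R^N$, fix a function $\psi_p(K)\in[-1,1]$ before sampling. Let $0<\lambda\le1/5$ and $t>0$. With probability at least $1-e^{-t}$, every $p\in\mathcal B_k$ satisfies*

$$(P_n-P)\psi_p\le\lambda P\psi_p^2+\frac{\ln\left(3^N\binom{k+N}{N}\right)+t}{\lambda n}.$$

*Proof.* Put $f_p=e^{\lambda\psi_p}/Pe^{\lambda\psi_p}$ and $g_p=2f_p-1$. Then $1/2\le f_p\le3/2$, $g_p\ge0$ and $Pg_p=1$.

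Let $R$ be an independent uniformly random subset of $[n]$. Let $\mathcal B_k(R)$ be defined from the subsample indexed by $R$. If $p\in\mathcal B_k$ has basis $B$ and $B\subseteq R$, then $p\in\mathcal B_k(R)$. Also,

$$\mathbb E_R\Big[\mathbf 1[B\subseteq R]\prod_{i\notin R}g_p(K_i)\Big]=2^{-|B|}\prod_{i\notin B}f_p(K_i)\ge3^{-N}\prod_{i=1}^nf_p(K_i).$$

Sum over $p\in\mathcal B_k$ and take expectations:

$$\mathbb E\sum_{p\in\mathcal B_k}\prod_{i=1}^nf_p(K_i)\le3^N\,\mathbb E\sum_{p\in\mathcal B_k(R)}\prod_{i\notin R}g_p(K_i)=3^N\,\mathbb E|\mathcal B_k(R)|\le3^N\binom{k+N}{N}.$$

The equality holds because, given $R$, the constraints outside $R$ are independent of $\mathcal B_k(R)$. Now apply Markov's inequality, take logarithms, and use $\ln Pe^{\lambda\psi_p}\le\lambda P\psi_p+\lambda^2P\psi_p^2$. ∎

**Lemma 4.** *There is an absolute constant $\Lambda\ge1$ with the following property. Let $\epsilon,t>0$ and $\tau=V^*+\epsilon$, and suppose that $\epsilon^2\ge\Lambda^2\tau(N+t)/n$. With probability at least $1-2e^{-t}$, every basic $p$ with $V(p)\le\tau$ satisfies $V(p)-V_n(p)\le\epsilon/4$.*

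*Proof.* Write $D=N+t$. Since $\tau\ge\epsilon$, the hypothesis gives

$$\sqrt{\tau D/n}\le\epsilon/\Lambda,\qquad D/n\le\epsilon/\Lambda^2.\tag{4}$$

The conclusion is trivial if $V_n(p)>\tau$. So it suffices to consider $p\in\mathcal B_k$ with $k=\lfloor\tau n\rfloor$.

*Coarse scales.* Let $u_j=4^{1-j}\tau$, and let $J\ge0$ be the largest integer with $u_J\ge4\epsilon$. Then $u_J<16\epsilon$ and $4^J\le\tau/\epsilon$. For $0\le j\le J$, choose a maximal subset $\mathcal N_j$ of $\{V\le\tau\}$ with pairwise distances greater than $u_j$. These sets do not depend on the sample. By Lemma 2,

$$\ln|\mathcal N_j|\le6(j+1)N.$$

For $j\ge1$, assign to each $q\in\mathcal N_j$ a parent $q'\in\mathcal N_{j-1}$ within distance $u_{j-1}$. Call $v_q-v_{q'}$ its *link*. The link of $q\in\mathcal N_0$ is $v_q$. A link $\psi$ at level $j$ satisfies $|\psi|\le1$ and $P\psi^2\le4^{2-j}\tau$.

Let $s_j=\ln|\mathcal N_j|+j+1+t\le7(j+1)D$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ every link at every level $j$ satisfies

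$$(P-P_n)\psi\le\sqrt{2\cdot4^{2-j}\tau s_j/n}+s_j/n.$$

Summing along the chain of parents gives, for every $q\in\mathcal N_J$,

$$(P-P_n)v_q\le C\sqrt{\tau D/n}+C(J+1)^2D/n\le C\epsilon/\Lambda.\tag{5}$$

For the last step we used (4) together with $(J+1)^2\le3\cdot2^J\le3\sqrt{\tau/\epsilon}\le3\sqrt{\tau n/D}$.

*The finest scale.* For each $p$ with $V(p)\le\tau$, choose $q(p)\in\mathcal N_J$ within distance $u_J$, and set $\psi_p=v_{q(p)}-v_p$. For all other $p$, set $\psi_p=0$. Then $P\psi_p^2\le16\epsilon$.

Since $\ln(1+a)\le\sqrt a$ for $a\ge0$, we have $\ln\binom{k+N}{N}\le N+\sqrt{kN}$. Apply Lemma 3 with $\lambda=1/200$. With probability at least $1-e^{-t}$, every $p\in\mathcal B_k$ satisfies

$$(P_n-P)\psi_p\le0.08\,\epsilon+200\left(3D/n+\sqrt{\tau D/n}\right)\le0.08\,\epsilon+800\,\epsilon/\Lambda.\tag{6}$$

Finally, $V(p)-V_n(p)=(P-P_n)v_{q(p)}+(P_n-P)\psi_p$. By (5) and (6), this is at most $\epsilon/4$ once $\Lambda$ is large enough. ∎

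**Proof of Theorem 2.** For $j\ge0$, put

$$\epsilon_j=2^j\cdot2\Lambda^2\left(\sqrt{V^*\kappa/n}+\kappa/n\right),\qquad t_j=\ln(4/\delta)+j.$$

We have $N+t_j\le2^j\kappa$. Therefore each of $\Lambda^2V^*(N+t_j)/n$ and $\Lambda^2\epsilon_j(N+t_j)/n$ is at most $\epsilon_j^2/2$. So Lemma 4 applies to every pair $(\epsilon_j,t_j)$, with total failure probability at most $\sum_j2e^{-t_j}\le\delta$.

Suppose that none of these events fails. Let $p$ be basic, and put $\Delta=V(p)-V^*$. The least $j$ with $\Delta\le\epsilon_j$ satisfies $\epsilon_j\le\epsilon_0+2\Delta$. Hence

$$V_n(p)-V^*\ge\Delta-\epsilon_j/4\ge\Delta/2-\epsilon_0/4.$$

Rearranging proves the theorem. ∎

## Appendix B. Omitted Proofs from Section 3

### B.1 Proof of Theorem 1

Apply Theorem 2 with $N=d+1$ to the random set (2). Since $yr\le0$, a data point has the correct outcome iff the classifier labels its whole reach set $y$. This has two consequences.

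First, $p\in K(x,y,r)$ implies a correct outcome, so $L(p)\le V(p)$.

Second, if $p$ gives the correct outcome, then $\lambda p\in K(x,y,r)$ for all large $\lambda$. This is immediate for $y=+1$. For $y=-1$, regularity makes $\sup_{z\in U}(w\cdot z+b)$ strictly negative.

By dominated convergence, $V(\lambda p)\to L(p)$ as $\lambda\to\infty$. Thus $V^*=L^*$. The same argument on the sample shows that $\min V_n$ equals the minimum empirical loss. The output $\hat p$ of Definition 1 is basic and minimizes $V_n$, so it solves SERM.

Fix $p^\circ$ with $V(p^\circ)\le L^*+1/n$. By Bernstein's inequality, with probability at least $1-\delta/2$,

$$V_n(\hat p)\le V_n(p^\circ)\le L^*+C\left(\sqrt{L^*\ln(2/\delta)/n}+\ln(2/\delta)/n\right).$$

Theorem 2 with confidence parameter $\delta/2$, together with $L(\hat p)\le V(\hat p)$, now gives (3).

For the second situation, let $l$ be the common norm. By (1), the outcome of $(w,b)$ on $(x,r)$ equals the outcome of $(w,b+r_0l^*(w))$ on $(x,r-r_0)$. This map is a bijection of $\mathcal H_d$, and the shifted preferences are adversarial. Run minimum-norm SERM on the shifted data and invert the map. ∎

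### B.2 Proof of Proposition 1

Part 1 is the case of Theorem 5(1) in which $\Pi$ contains only the point mass at $1$.

For part 2, let $M$ be large. Put $\alpha=2\pi/M$ and $\eta=1-\cos(\alpha/2)$, and let $e_1,\dots,e_M$ be equally spaced unit vectors. Consider the positive point $(0,+1,1)$ and the negative points $(e_j/2,-1,1/2+\eta)$.

The reach disc of the $j$th negative point contains $0$. It also contains every unit vector $e$ at angle $\theta\le\alpha/2$ from $e_j$, because

$$\|e-e_j/2\|^2=\tfrac14+(1-\cos\theta)\le(\tfrac12+\eta)^2.$$

By convexity, these $M$ discs cover the unit disc, which is the reach set of the positive point.

Choose $j^*$ uniformly. Give the positive point mass $1/2$, and spread the remaining mass evenly over the negative points with $j\ne j^*$. The classifier $e_{j^*}\cdot z\ge1$ has loss zero. Indeed, the positive point reaches $e_{j^*}$, while on each remaining disc

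$$e_{j^*}\cdot z\le\tfrac12\cos\alpha+\tfrac12+\eta<1.$$

The last inequality holds because $1-\cos\alpha=2\eta(1+\cos(\alpha/2))>2\eta$.

A classifier with loss at most $\epsilon=1/(2M)$ must accept some point of the unit disc. Every one of the $M$ discs containing that point must have index $j^*$. Such a classifier therefore identifies $j^*$.

Suppose that $n\le\frac12M\ln M$. By the coupon-collector bound, with probability at least $3/4$ the sample misses at least two indices besides $j^*$. Given the sample, $j^*$ is uniform over the missing indices. So the learner fails with probability at least $\frac34\cdot\frac23=\frac12$. ∎

## Appendix C. Omitted Proofs from Section 4

### C.1 Proof of Theorem 3

For a class $\mathcal F$ of $[0,1]$-valued functions, let $\operatorname{fat}_\eta(\mathcal F)$ be the largest $m$ for which there are points $x_i$ and levels $a_i$ with the following property. For every $s\in\{\pm1\}^m$, some $f\in\mathcal F$ satisfies $s_i(f(x_i)-a_i)\ge\eta$ for all $i$.

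We use the theorem of Mendelson and Vershynin (2003). There is an absolute constant $c_0\in(0,1]$ such that, for every probability measure $\mu$ and every $\eta\in(0,1)$, the class $\mathcal F$ contains an $\eta$-net in $L_2(\mu)$ of size at most $(2/\eta)^{C\operatorname{fat}_{c_0\eta}(\mathcal F)}$.

**Step 1: averaging over preferences.** Define

$$g_h(x,r)=\mathbf 1[r\ne0,\ o_h(x,r)=+1],\qquad f_h(x)=\mathbb E[g_h(x,r)\mid x],$$

and let $\mathcal F=\{f_h:h\in\mathcal H\}$. We claim that

$$\omega(\gamma)<\eta\quad\Longrightarrow\quad\operatorname{fat}_\eta(\mathcal F)\le\mathrm{SVC}_\gamma.\tag{7}$$

Let classifiers $h_s$ witness the fat-shattering of $x_1,\dots,x_m$. For fixed $i$, the sets $\{r:o_{h_s}(x_i,r)=+1\}$ are upward closed, and hence nested. So the preferences $r$ with $o_{h_s}(x_i,r)=s_i$ for *all* $s$ form an interval, whose nonzero part has conditional mass at least $2\eta$.

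Its positive part or its negative part has mass at least $\eta>\omega(\gamma)$. That part is an interval contained in no window of width $\gamma$, so it contains such a window. These windows witness $\gamma$-shattering, which proves (7).

**Step 2: from averages to outcomes.** Condition on $x_1,\dots,x_n$. Let $\eta_j=2^{-j}$, and choose $\gamma_1\ge\gamma_2\ge\cdots>0$ with $\omega(\gamma_j)<c_0\eta_j^2$. By (7), there are sets $\mathcal M_j\subseteq\mathcal H$, depending on the sample only through the $x_i$, such that

$$\ln(2|\mathcal M_j|)\le E_j:=Cj\,(1+\mathrm{SVC}_{\gamma_j}),$$

and every $h$ has some $h_j\in\mathcal M_j$ with $\frac1n\sum_i|f_h(x_i)-f_{h_j}(x_i)|\le\eta_j^2$. Define

$$R_j=\sup_h\tfrac1n\,|\{i:g_h(x_i,r_i)\ne g_{h_j}(x_i,r_i)\}|.$$

Let $u_i$ be the conditional probability, given $x_i$, that a fresh preference is nonzero and at least $r_i$. Preferences have no nonzero atoms. Hence, for any interval $Q$, the event $\{r_i\ne0,\ u_i\in Q\}$ has conditional probability at most the length of $Q$.

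If $g_h$ and $g_{h_j}$ disagree at $i$, then $r_i\ne0$, and by monotonicity $u_i$ lies between $f_h(x_i)$ and $f_{h_j}(x_i)$. These two values differ by more than $\eta_j$ for at most $\eta_jn$ indices. Therefore

$$nR_j\le\eta_jn+\max_{h'\in\mathcal M_j}Y_{h'},\qquad Y_{h'}=|\{i:r_i\ne0,\ |u_i-f_{h'}(x_i)|\le\eta_j\}|.$$

Each $Y_{h'}$ is a sum of independent indicators of mean at most $2\eta_j$, so $\mathbb Ee^{Y_{h'}}\le e^{4\eta_jn}$. By Jensen's inequality,

$$\mathbb ER_j\le5\eta_j+E_j/n.\tag{8}$$

**Step 3: chaining.** Write $o_h=2g_h+2\cdot\mathbf 1[r=0,h(x)=+1]-1$, and let $L_n$ be the empirical loss. Symmetrization absorbs the labels into independent random signs $\xi_i$. The usual VC bound handles the points with $r=0$. Thus

$$\mathbb E\sup_h|L_n(h)-L(h)|\le C\sqrt{\frac{1+\mathrm{VC}(\mathcal H)}n}+2\,\mathbb E\sup_h\Big|\frac1n\sum_i\xi_ig_h(x_i,r_i)\Big|.$$

Fix $J\ge1$, set $g_{h_0}=0$ and $R_0=1$, and decompose

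$$g_h=(g_h-g_{h_J})+\sum_{j=1}^J(g_{h_j}-g_{h_{j-1}}).$$

The first term contributes at most $R_J$. On the sample, the $j$th difference and its negative range over at most $e^{2E_j}$ vectors, each of squared length at most $n(R_j+R_{j-1})$. By Massart's finite-class inequality, it contributes at most $2\sqrt{(R_j+R_{j-1})E_j/n}$. Using (8) and Jensen's inequality, we obtain

$$\mathbb E\sup_h|L_n(h)-L(h)|\le C\left[\sqrt{\frac{1+\mathrm{VC}(\mathcal H)}n}+2^{-J}+\sum_{j=1}^J\left(\sqrt{\frac{2^{-j}E_j}n}+\frac{E_j}n\right)\right].\tag{9}$$

By McDiarmid's inequality, the supremum exceeds its mean by more than $\sqrt{\ln(1/\delta)/(2n)}$ with probability at most $\delta$. The excess loss of SERM is at most twice the supremum.

Part 1 follows by choosing first $J$ and then $n$ large. Both choices are uniform over the distributions allowed by $\Pi$.

For part 2, take $\gamma_j=c_0\sigma4^{-j}/2$, so that $E_j\le Cj^2A$. We may assume that $n\ge4A$. Choose $J$ with $2^J\le\sqrt{n/A}<2^{J+1}$. Since $\sum_jj2^{-j/2}<\infty$ and $J^3\le C2^J$, the right side of (9) is $O(\sqrt{A/n})$.

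**Step 4: the lower bound.** Take $m$ pairs $(x_i,\rho_i)$ that are $\sigma$-shattered, and any distribution on $\{x_1,\dots,x_m\}\times\{\pm1\}$. Give a point at $x_i$ the preference $\rho_ie^s$, where $s$ is independent and uniform on $[0,\sigma]$. These preference laws lie in $\Pi_\sigma$, and some $h\in\mathcal H$ implements the Bayes rule.

Given a learner's output $h$, predict at $x_i$ the more likely value of $o_h(x_i,r)$. This at most doubles the excess over the Bayes loss. We thus obtain an agnostic learner for all binary functions on $m$ points, which requires $\Omega((m+\ln(1/\delta))/\epsilon^2)$ samples (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). ∎

### C.2 Proof of Theorem 4

**The upper bound.** Let $N=d+1$, and suppose that $m\ge N$ pairs $(x_i,\rho_i)$ are $\gamma$-shattered. Choose one witness $p=(w,b)$ for each labeling. At most two witnesses have $w=0$. Discard them, leaving at least $2^{m-1}$.

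Define a linear form and two seminorms on $\mathbb R^N$:

$$a_i(p)=-\operatorname{sgn}(\rho_i)(w\cdot x_i+b),\qquad F_i(p)=|a_i(p)|,\qquad G_i(p)=e^{\gamma/2}|\rho_i|\,l_{x_i}^*(w).$$

By Sauer's lemma, the set $\{i:a_i(p)>0\}$ takes at most $(em/N)^N$ values. Keep only the witnesses that give its most common value $I$. Under these witnesses, every point outside $I$ receives its preferred label.

For $i\in I$, apply (1) at the two ends of the window. This gives

$$\begin{aligned}F_i(p)&\le e^{-\gamma/2}G_i(p)&&\text{if point } i\text{ receives its preferred label},\\ G_i(p)&\le e^{-\gamma/2}F_i(p)&&\text{otherwise.}\end{aligned}\tag{10}$$

Moreover, $H_i(p):=\max\{F_i(p),G_i(p)\}$ is positive.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ labelings. We can therefore greedily select a set $T$ of the remaining witnesses whose labelings pairwise differ in more than $m/4$ places, with

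$$|T|\ge\frac{e^{m/8}}{2\,(em/N)^N}.\tag{11}$$

For $p\in T$ and $i\in I$, take whichever of $F_i,G_i$ is larger at $p$. By the Hahn–Banach theorem, there is a linear form $\ell_{p,i}$ with $\ell_{p,i}(p)=H_i(p)$ whose absolute value is everywhere at most that seminorm. Put $q=\lceil8/\gamma\rceil$, and define

$$Q_p=\prod_{i\in I}\ell_{p,i}^{\,q},\qquad M_{p,p'}=\frac{Q_p(p')}{\prod_{i\in I}H_i(p')^q}\qquad(p,p'\in T).$$

The diagonal entries of $M$ equal $1$, and every ratio $|\ell_{p,i}(p')|/H_i(p')$ is at most $1$. If the labelings of $p$ and $p'$ differ at $i$, then $i\in I$, and the seminorm chosen for $p$ is the smaller one at $p'$. By (10), the ratio is then at most $e^{-\gamma/2}$. So for $p\ne p'$,

$$|M_{p,p'}|\le e^{-q\gamma m/8}\le e^{-m}.$$

Since $|T|\le2^m$, the matrix $M$ is strictly diagonally dominant, and hence invertible. The polynomials $Q_p$ are therefore linearly independent. They have $N$ variables and degree at most $qm$, so

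$$|T|\le\binom{qm+N}{N}\le(2eqm/N)^N.$$

Combine this with (11) and write $v=m/N$. We get $v/8\le\ln(4e^2q)+2\ln v$. Hence $v=O(\ln q)=O(\ln(2/\gamma))$.

**The lower bound.** We use a quantitative form of the construction of Sundaram et al. Fix any $\rho\ne0$ and $\gamma<1/6$.

Take a maximal set of unit vectors whose pairwise inner products have absolute value at most $1-3\gamma$. The balls of radius $\sqrt{6\gamma}$ about these vectors and their negatives cover the sphere. Projecting to $\mathbb R^{d-1}$ and comparing volumes shows that the set has at least $\frac12(6\gamma)^{-(d-1)/2}$ elements. We can thus select vectors $w_S$ indexed by $S\subseteq[m]$, where

$$m\ge\tfrac{d-1}2\log_2\tfrac1{6\gamma}-2.$$

Choose any distinct $x_1,\dots,x_m$ of Euclidean length less than $|\rho|\gamma$. Let the unit ball of $l_{x_i}$ be the convex hull of $\{\pm w_S:S\ni i\}$ and the Euclidean ball of radius $1-3\gamma$. Then $l_{x_i}^*(w_S)$ equals $1$ if $i\in S$, and $1-3\gamma$ otherwise.

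Let $h_S$ be the linear classifier that gives the label $\operatorname{sgn}(\rho)$ to the side $w_S\cdot z>|\rho|(1-\gamma)$. For $r\in W(\rho,\gamma)$, the maximum of $w_S\cdot z$ on $U(x_i,r)$ exceeds $|\rho|(1-\gamma)$ if $i\in S$. If $i\notin S$, it is less than

$$|\rho|\big(\gamma+e^\gamma(1-3\gamma)\big)\le|\rho|(1-\gamma).$$

So the pairs $(x_i,\rho)$ are $\gamma$-shattered. This proves the lower bound when $\gamma$ is below an absolute constant. For the remaining $\gamma\le1$, the $d+1$ vertices of a large simplex are $\gamma$-shattered under the Euclidean cost. ∎

### C.3 Proof of Theorem 5

The positive statements and part 2 follow from Theorems 3 and 4, with $A=Cd\ln(2/\sigma)$. For necessity in part 1, we use the following lemma.

**Lemma 5.** *Let $\beta>0$. Suppose that, for arbitrarily large $m$, there are a law $\pi\in\Pi$, a window $W=W(\rho,\gamma)$ with $\pi(W)\ge\beta$, and $\gamma$-shattered pairs $(x_1,\rho),\dots,(x_m,\rho)$. Then $\mathcal H$ is not learnable under $\Pi$.*

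*Proof.* Draw $s\in\{\pm1\}^m$ uniformly. Let $x$ be uniform on the $x_i$, and let $r\sim\pi$ be independent of $x$. At $x_i$, set $y=s_i$ if $r\in W$, and let $y$ be a fair coin otherwise.

Some $h\in\mathcal H$ attains the Bayes loss $(1-\pi(W))/2$. A learner with at most $m/2$ samples has no information about at least half of the $s_i$. Its expected excess loss is therefore at least $\beta/4$. For some $s$, the excess exceeds $\beta/8$ with probability at least $\beta/8$. ∎

If $\Pi$ is not diffuse, there is $\beta>0$ such that arbitrarily narrow windows have mass at least $\beta$ under members of $\Pi$. Apply the construction of Appendix C.2 to a sequence of such windows with $\gamma\to0$. Use disjoint sets of features at different stages, and give every unused feature the Euclidean norm. This defines a single cost to which Lemma 5 applies. ∎

### C.4 Proof of Proposition 2

Fix a window $W(\rho,1)$ of positive $\pi$-mass. Given $m$, enumerate the subsets of $[m]$ as $S_1,\dots,S_k$, where $k=2^m$. Put

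$$a=12k,\qquad w_j=(1,j),\qquad z_j=a^j\,(1-j,\,1).$$

Then $w_j\cdot z_{j'}=a^{j'}(1+j-j')$. This equals $a^j$ for $j'=j$, is nonpositive for $j'>j$, and is at most $a^j/12$ for $j'<j$.

Let the unit ball of point $i$ be the convex hull of $\{z_j:i\in S_j\}$ and the disc of radius $1/2$ about $0$. The maximum of $w_j\cdot z$ on this set is at least $a^j$ if $i\in S_j$, and at most $a^j/12$ otherwise.

Choose distinct features $x_i$ sufficiently close to $0$. Give the label $\operatorname{sgn}(\rho)$ to the side $w_j\cdot z>|\rho|a^j/2$. Since $e/12<1/2$, exactly the points of $S_j$ reach this side, for every preference in $W(\rho,1)$. So the pairs $(x_i,\rho)$ are $1$-shattered. Use disjoint sets of features for different $m$, and apply Lemma 5. ∎

### C.5 Proof of Proposition 3

Let $m\ge B$ pairs $(x_i,\rho_i)$ be $\gamma$-shattered. By John's theorem, each symmetric body $Z_i=U(x_i,\rho_i)-x_i$ satisfies $E_i\subseteq Z_i\subseteq\sqrt d\,E_i$ for some centered ellipsoid $E_i$.

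A volume comparison shows that $Z_i$ is covered by at most $M=(1+2\sqrt d/\gamma)^d$ translates of $\gamma E_i$ with centers in $Z_i$. After translation by $x_i$, their union contains $U(x_i,\rho_i)$ and is contained in $U(x_i,e^\gamma\rho_i)$.

Under a shattering witness, point $i$ therefore receives its preferred label iff the witness takes that value on one of these ellipsoids. Applying Sauer's lemma once for each sign gives

$$2^m\le(emM/B)^{2B}.$$

Hence $m=O(B\ln M)=O(Bd\ln(2d/\gamma))$. Single points are degenerate ellipsoids, so $\mathrm{VC}(\mathcal H)\le B$, and Theorem 3 applies. ∎
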